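\documentclass[11pt,oneside]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage[authoryear,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\clock}{s_{\mathtt{c}}}

\begin{document}

\title[Sharp convergence probabilities in random games]{Sharp convergence probabilities for clockwork and periodic best-response dynamics in random games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how likely the best-response dynamic is to reach a pure Nash equilibrium of a random game when players move in a fixed cyclic order. If payoffs are i.i.d.\ and atomless and player $i$ has $m_i$ actions, the probability is $\sqrt{\pi\lambda/2}+O(\lambda)$, where $\lambda=\sum_i(m_i-1)/\prod_i m_i$. The estimate is uniform in the numbers of players and actions, and it closes the gap between the bounds of Heinrich et al.\ (2023). We then treat other periodic orders, for a fixed number $n\ge3$ of players with $m\to\infty$ actions each. Suppose that nobody moves twice in a row, that the least period $p$ is at most $q^{1-\varepsilon}$, where $q=m^{n-1}$, and that all blocks of turns of some length $m^{o(1)}$ contain every player and determine their position in the period. Then the probability is asymptotically $\sqrt{\pi p/(2q)}$. The same expression is an asymptotic upper bound for all $p=o(q)$ when the gaps between each player's turns are bounded.
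\end{abstract}
\maketitle

\section{Introduction}

Under the best-response dynamic, players take turns to choose an optimal action against the current actions of the others. In a potential game this leads to a pure Nash equilibrium \citep{MS}, but in other games play can cycle forever. This paper asks for the precise proportion of games in which an equilibrium is reached when the order of turns is periodic.

We measure this proportion by drawing the game at random, an approach that goes back to \citet{GGN} and \citet{Dresher}. With $n$ players and $m_i$ actions for player $i$, a convenient measure of the size of the game is $q:=\prod_i m_i/\max_i m_i$. As $q\to\infty$, the probability that a pure equilibrium exists tends to $1-1/e$ \citep{RS}.

Whether such an equilibrium is found depends on the order of turns, or \emph{playing sequence}. In two-action games with many players, random turns find an equilibrium with high probability if there is one \citep{ACSZ}. In contrast, \citet{H} prove that the \emph{clockwork} sequence $1,2,\dots,n,1,2,\dots$ succeeds with probability between $1/(4\sqrt{nq})$ and $6n\sqrt{(\log q)/q}$. They also give an exact formula for two players, and they study longer periodic sequences by simulation. Related work concerns convergence from every initial profile \citep{WH}, the connectivity of best-response digraphs \citep{JSST1,JSST2}, and two-player games with correlated or structured payoffs \citep{MQS,KLZ}. To our knowledge, the bounds above have remained the best available for $n\ge3$. They differ by a factor of order $n^{3/2}\sqrt{\log q}$, so they leave the order of magnitude open even for three players.

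Our first result closes this gap. In Section \ref{sec:clock} we show that the clockwork dynamic converges with probability
\[
\sqrt{\frac{\pi\lambda}{2}}+O(\lambda),\qquad\text{where}\quad \lambda:=\frac{\sum_i(m_i-1)}{\prod_i m_i}.
\]
The implied constant is absolute, so the formula covers many players, many actions, and arbitrarily unequal action sets. We also estimate the distributions of the cycle length and of the convergence time.

In Section \ref{sec:periodic} we go beyond the clockwork sequence, for a fixed number of players who have the same large number of actions. For a broad class of sequences with least period $p\le q^{1-\varepsilon}$, the convergence probability is asymptotically $\sqrt{\pi p/(2q)}$, and successful runs take time of order $\sqrt{pq}$. After immediate repetitions of a player are deleted, this class contains every fixed periodic sequence in which all players move. It also contains, with high probability, the random periodic sequences of \citet{H} in this range of periods. Furthermore, if the gaps between each player's turns are bounded, then every sequence of period $o(q)$ fails with high probability.

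Our methods build on several earlier ideas. From \citet{H} we take the coupling of the dynamic with independent draws and the device of conditioning on a given equilibrium. The constant $\sqrt{\pi/2}$ is familiar from random mappings \citep{Harris}. Closer to the clockwork dynamic are the random $k$-ary recurrences of \citet{Pem}. He uses hazard rates and Poisson approximation to find the limit law of the first repetition, for fixed $k$ and a growing alphabet, and he sketches the order of the probability of ending at a fixed point. We count only the beginnings of repetitions, a standard declumping device (see \citealp{AGG}). Since convergence is a rare event, we need a relative error bound for each individual repetition, uniform in the size of the game. We obtain it from the fact that any two declumped repetitions are independent or disjoint.

Periodic sequences pose a further problem. A player can meet an old environment at a different point of the period, so the path retraces part of its past and then escapes. A similar difficulty arises for compositions of independent random mappings along a word, which \citet{CP} study for words of logarithmic length. Here the period may be almost as large as $q$. We group these encounters into clusters and show that a complicated cluster requires too many coincidences among the draws. All proofs are in the appendix.

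\section{Best-response dynamics in games}

\subsection{Games}
There are $n\ge2$ players, and player $i\in[n]:=\{1,\dots,n\}$ has action set $[m_i]$ with $m_i\ge2$. Write $\mathbf m=(m_1,\dots,m_n)$. The set of action profiles is $\mathcal M=\prod_i[m_i]$, and $\mu=|\mathcal M|$. Each player has a payoff function on $\mathcal M$, which we assume to have no ties. An \emph{environment} of player $i$ is a list of actions of the other players. A \emph{pure Nash equilibrium} (PNE) is a profile at which every player's action is the best response to her environment.

\subsection{Lines and winners}
We use the terminology of \citet{JSST2}. A \emph{line} in direction $i$ is the set of $m_i$ profiles that share an environment of $i$. We call the $n-1$ entries of this environment the \emph{coordinates} of the line. The \emph{winner} of the line is the profile on it at which $i$ best-responds. Thus a PNE is a profile that wins all $n$ lines through it. A \emph{face} of dimension $d$ is obtained by fixing the actions of $n-d$ players, and a \emph{plane} is a face of dimension two.

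\subsection{Best-response dynamics}
A playing sequence is a map $s:\mathbb N\to[n]$. Throughout, $s$ is periodic with least period $p$ and includes every player. The clockwork sequence is $\clock(t)=1+((t-1)\bmod n)$.

The dynamic starts at a profile $\A^0$. At step $t\ge1$ it \emph{queries} the line $\ell_t$ in direction $s(t)$ through $\A^{t-1}$, and $\A^t$ is the winner of $\ell_t$. A second consecutive turn of the same player changes nothing. We therefore delete such turns and assume that $s$ is \emph{reduced}, meaning that $s(t+1)\ne s(t)$ for all $t$. Periods and times refer to the reduced sequence.

\subsection{Convergence}
Let $H$ be the first $t\ge1$ at which $\A^t$ is a PNE. The dynamic \emph{converges} if $H<\infty$. Define
\[
F:=\min\{t:\ \ell_t=\ell_u\text{ for some }1\le u<t\text{ with }u\equiv t \pmod p\}.
\]
Let $T$ be the unique such $u$ for $t=F$, and put $K=(F-T)/p$. The path enters a cycle of $K$ periods at time $T$ and closes it at time $F$. Under the clockwork sequence each player moves once per period, so the dynamic converges if and only if $K=1$, and then $H=T$.

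\subsection{Best-response dynamics on random games}
In the random game $G_{n,\mathbf m}$, all payoffs are independent draws from one atomless distribution. The winners of the lines are then independent, and each is uniform on its line. The initial profile is uniform and independent of the game. We write
\[
P(s):=\Pr[\text{the dynamic with playing sequence $s$ on $G_{n,\mathbf m}$ converges}].
\]
The standard normal distribution function is denoted by $\Phi$, and $f\sim g$ means that $f/g\to1$.

\section{Theoretical results}

Our point of departure is the following estimate.

\begin{proposition}[\citealp{H}, Theorem 1]\label{prop:old}
\[
\frac1{4\sqrt{nq}}\le P(\clock)\le\frac{6n\sqrt{\log q}}{\sqrt q}.
\]
\end{proposition}

The parameter $\lambda=\sum_i(m_i-1)/\mu$ satisfies $1/q\le\lambda\le n/q$. Since $q\ge2^{n-1}$, we have $\lambda\le1$, and $\lambda\to0$ if and only if $q\to\infty$.

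\subsection{The clockwork playing sequence}\label{sec:clock}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n\ge2$ and all $\mathbf m$,
\[
\left|P(\clock)-\sqrt{\frac{\pi\lambda}2}\right|\le C\lambda .
\]
In particular, as $q\to\infty$ in any manner,
\[
P(\clock)\sim\sqrt{\frac\pi2\cdot\frac{\sum_i(m_i-1)}{\prod_im_i}} .
\]
\end{theorem}

We make three comments. (i) If every player has $m$ actions, then $P(\clock)\sim\sqrt{\pi n(m-1)/(2m^n)}$. For $m=2$ this is $\sqrt{\pi n/2}\,2^{-n/2}$, and each bound in Proposition \ref{prop:old} is off by a factor of order $n$. (ii) The value of $q$ does not determine the probability even up to a constant factor, because $\lambda q$ can be as small as $1$ or nearly as large as $n$. The order in which the players are arranged does not affect the leading term. (iii) The error $O(\lambda)$ cannot be replaced by $o(\lambda)$.\footnote{Take $n=2$ and $m_1=m$, and let $m_2\to\infty$. Then $\lambda\to1/m$, and the composition of the two best-response maps tends in law to a uniform random mapping of $[m]$. Hence $P(\clock)\to Q(m)/m$, where $Q(m)=\sum_{k=1}^m m!/((m-k)!\,m^k)=\sqrt{\pi m/2}-\frac13+O(m^{-1/2})$; see \citet[Section 1.2.11.3]{Knuth}.}

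The next theorem describes cycle lengths and durations. For two players with equally many actions, asymptotic counterparts of (i) and (ii) appear in \citet{H}.

\begin{theorem}\label{thm:cycles}
Under the clockwork sequence, uniformly in $n$, $\mathbf m$, integers $\kappa\ge1$ and reals $x\ge0$:
\begin{enumerate}
\item[(i)] $\Pr[K=\kappa]=\sqrt{2\pi\lambda}\,\bigl(1-\Phi(\kappa\sqrt\lambda)\bigr)+O(\lambda)$;
\item[(ii)] $\Pr[F>xn/\sqrt\lambda]=e^{-x^2/2}+O(\sqrt\lambda)$;
\item[(iii)] $\Pr[H\le xn/\sqrt\lambda\mid H<\infty]=2\Phi(x)-1+O(\sqrt\lambda)$.
\end{enumerate}
\end{theorem}

\subsection{Periodic playing sequences}\label{sec:periodic}
Now fix $n\ge3$ and give every player $m$ actions, so that $q=m^{n-1}$. We let $m\to\infty$ and allow $s$ to depend on $m$.

Two parameters describe the local structure of $s$. Let $r$ be the least integer such that any $r$ consecutive turns include every player. Let $R$ be the least integer $R\ge r$ such that any $R$ consecutive turns determine their position in the period; that is, $s(t+i)=s(u+i)$ for all $0\le i<R$ implies $t\equiv u\pmod p$. Always $n\le r\le R\le p$. We consider two conditions:
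\begin{enumerate}
\item[(A)] $r=O(1)$ and $p=o(q)$;
\item[(B)] $R=m^{o(1)}$ and $p\le q^{1-\varepsilon}$ for some fixed $\varepsilon>0$.
\end{enumerate}

\begin{theorem}\label{thm:periodic}
Fix $n\ge3$, let $m_1=\dots=m_n=m\to\infty$, and let $s$ be reduced with least period $p$. Under (A),
\[
P(s)\le(1+o(1))\sqrt{\frac{\pi p}{2q}}\longrightarrow0 .
\]
Under (B), for every fixed $x>0$,
\[
P(s)\sim\sqrt{\frac{\pi p}{2q}}\qquad\text{and}\qquad
\Pr[H\le x\sqrt{pq}\mid H<\infty]\to2\Phi(x)-1 .
\]
\end{theorem}

Condition (B) holds for every sequence with $p=m^{o(1)}$, and so for every fixed sequence. Among such sequences, only the length of the period matters to first order. The bound under (A) is also attained by some very long periods.\footnote{Concatenate the blocks $1,2,3,\dots,n$ and $2,1,3,\dots,n$ according to a binary de Bruijn cycle of order $b$. Then $p=n2^b$, $r\le2n$ and $R\le n(b+1)$. Both (A) and (B) hold if $n2^b\le q^{1-\varepsilon}$.}

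\citet{H} generate a periodic sequence by shuffling one copy of each player together with $p_0-n$ independent uniformly chosen players, and repeating the resulting word. Theorem \ref{thm:periodic} applies to almost all of these sequences.

\begin{corollary}\label{cor:random}
Fix $n\ge3$ and $\varepsilon>0$, and let $m,p_0\to\infty$ with $p_0\le q^{1-\varepsilon}$. If $s$ is generated in this way, then
\[
P(s)\Big/\sqrt{\frac{\pi(n-1)p_0}{2nq}}\longrightarrow1
\]
in probability over the choice of $s$.
\end{corollary}

In their simulations of small three-player games, \citet{H} observe that longer periods converge more often but more slowly, and they raise this trade-off as a topic for further study. Under (B), Theorem \ref{thm:periodic} quantifies it for many-action games: both the probability and the conditional time grow like $\sqrt p$. Unlike Theorem \ref{thm:main}, Theorem \ref{thm:periodic} does not cover a growing number of players or unequal action sets. We also do not know whether $P(s)=O(\sqrt{p/q})$ holds for all periodic sequences.

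\appendix
\section{Proofs}

All proofs use the following form of the coupling of \citet{H}. For $t\ge1$, the \emph{source} $f(t)$ is the first step at which $\ell_t$ is queried. Step $t$ is \emph{fresh} if $f(t)=t$ and \emph{stale} otherwise. Note that $\A^t=\A^{f(t)}$, and that all steps from $F$ onwards are stale.

Extend $s$ periodically to $\mathbb Z$. Steps $t\le0$ query no line and count as fresh. For $t\le0$, take independent $X_t$ uniform on $[m_{s(t)}]$, and let $A_i^0=X_t$ for the last $t\le0$ with $s(t)=i$. For $t\ge1$, let $X_t$ be the action played at step $t$ if that step is fresh, and an independent auxiliary uniform element of $[m_{s(t)}]$ otherwise. Put $\F_t=\sigma(X_v:v\le t)$. For $t\ge0$, the line $\ell_{t+1}$ is $\F_t$-measurable, and given $\F_t$ the winners of the unqueried lines are independent and uniform. Hence the \emph{draws} $X_t$ are independent and uniform.

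\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:cycles}}\label{app:clock}
In this subsection and the next, $s=\clock$ and all constants are absolute. \emph{Round} $k$ consists of steps $(k-1)n+1,\dots,kn$. Put $g_k=\Pr[F>kn]$, so that $g_0=g_1=1$. A \emph{pair} is a pair of steps $(u,t)$ with $1\le u<t$ and $u\equiv t\pmod n$. Define
\[
w_1=\frac{m_1}\mu,\qquad w_u=\frac{m_{s(u)}-1}{\mu}\quad(u\ge2).
\]
These weights sum to $\lambda$ over each round after the first, and to $\lambda+1/\mu\le2\lambda$ over the first.

We write $\psi_k$ for $\exp(-ck\sqrt\lambda)$, where the absolute constant $c>0$ may decrease from one occurrence to the next. With this convention, $k\sqrt\lambda\,\psi_k=O(\psi_k)$ and $\sum_k\lambda k\psi_k=O(1)$. Both theorems follow from one lemma, which is proved in Section \ref{app:clocklemmas}.

\begin{lemma}\label{lem:local}
Let $k\ge1$. Then $g_k=e^{-\lambda k^2/2}+O(\lambda k\psi_k)$, and for every pair $(u,t)$ with $t$ in round $k+1$,
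\[
\Pr[T=u,\,F=t]=w_u\bigl(e^{-\lambda k^2/2}+O(\lambda k\psi_k)\bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:cycles}]
Summing over the pairs with $t-u=\kappa n$ gives
\[
\Pr[K=\kappa]=\lambda\sum_{k\ge\kappa}e^{-\lambda k^2/2}+O(\lambda)
=\sqrt\lambda\int_{\kappa\sqrt\lambda}^\infty e^{-y^2/2}\,dy+O(\lambda).
\]
This is Theorem \ref{thm:cycles}(i). For $\kappa=1$, replacing the lower limit by $0$ costs at most $\lambda$, which proves Theorem \ref{thm:main}. Part (ii) follows from $g_k=e^{-\lambda k^2/2}+O(\sqrt\lambda)$ and monotonicity. Finally, summing over the pairs with $t-u=n$ and $u\le xn/\sqrt\lambda$ gives
\[
\Pr[H\le xn/\sqrt\lambda]=\sqrt\lambda\int_0^xe^{-y^2/2}\,dy+O(\lambda).
\]
Division by $P(\clock)$ proves (iii) for small $\lambda$, and (iii) is trivial otherwise.
\end{proof}

\subsection{Lemmas for the clockwork sequence}\label{app:clocklemmas}
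Let $E_t=(X_{t-n+1},\dots,X_{t-1})$. Under the clockwork sequence $F$ is the first stale step, so $E_t$ is the environment at step $t$ for all $t\le F$. Thus $F$ is the least $t$ such that $E_u=E_t$ for some pair $(u,t)$. For each pair define
\[
D_{u,t}=\{E_u=E_t\text{ and }X_{u-n}\ne X_{t-n}\},
\]
omitting the second condition when $u=1$. If $u\ge2$, $E_u=E_t$ and $X_{u-n}=X_{t-n}$, then $E_{u-1}=E_{t-1}$ and so $F<t$. Therefore
\begin{equation}\label{eq:declump}
\{T=u,\,F=t\}=\{F\ge t\}\cap D_{u,t}.
\end{equation}

\begin{lemma}\label{lem:pairs}
The event $D_{u,t}$ has probability $w_u$ and is independent of $\F_{t-n-1}$. The events of two distinct pairs are independent or disjoint.
\end{lemma}

\begin{proof}
Reveal $X_{t-n},\dots,X_{t-1}$ in order. Each is compared with an earlier draw of the same player, except $X_{t-n}$ when $u=1$. A required equality for player $j$ has conditional probability $1/m_j$, and the required inequality has conditional probability $1-1/m_{s(t)}$. This proves the first statement.

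Consider distinct pairs $(u,t)$ and $(u',t')$ with $t'\le t$. Each event makes at most one comparison for each player. If $t-u\ne t'-u'$ or $t-t'\ge n$, they never compare the same two draws. For i.i.d.\ uniform variables, the events $\{X_a=X_b\}$ and $\{X_c=X_d\}$ are independent whenever $\{a,b\}\ne\{c,d\}$. Draws of different players are also independent, so $D_{u,t}$ and $D_{u',t'}$ are independent.

In the remaining case, $t-u=t'-u'$ and $t-n<t'<t$. Then $u\ge2$, and $D_{u,t}$ requires $X_{u-n}\ne X_{t-n}$, whereas $D_{u',t'}$ requires $X_{u-n}=X_{t-n}$.
\end{proof}

Call a block of $l\ge1$ consecutive rounds \emph{clear} if no pair $(u,t)$ within its last $l-1$ rounds has $E_u=E_t$. This event depends only on the draws in the block and has probability $g_{l-1}$. If $F>kn$, then every block within rounds $1,\dots,k$ is clear.

\begin{lemma}\label{lem:tail}
$g_k=O(\psi_k)$.
\end{lemma}

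\begin{proof}
Let $k_0=\lceil2/\sqrt\lambda\rceil+1$, and let $Z$ count the events $D_{u,t}$ with $t\le k_0n$ that occur. Then $\E Z\ge\lambda\binom{k_0}2\ge2$, and $\operatorname{Var}Z\le\E Z$ by Lemma \ref{lem:pairs}. Chebyshev's inequality gives $g_{k_0}\le\Pr[Z=0]\le1/2$. Disjoint blocks of $k_0+1\le5/\sqrt\lambda$ rounds are clear independently, so $g_k\le2^{-\lfloor k/(k_0+1)\rfloor}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $S=\{F>(k-1)n\}$. This event belongs to $\F_{t-n-1}$, so $\Pr[S\cap D_{u,t}]=w_ug_{k-1}$. By \eqref{eq:declump},
\begin{equation}\label{eq:diff}
0\le w_ug_{k-1}-\Pr[T=u,\,F=t]\le\sum_{(u',t'):\,(k-1)n<t'<t}\Pr[S\cap D_{u,t}\cap D_{u',t'}].
\end{equation}
Fix a term of the sum. Among rounds $1,\dots,k-2$, its two $D$-events involve only the rounds of $u$ and $u'$ and the rounds immediately before these. If $k>6$, there is therefore a block of at least $(k-6)/3$ of these rounds that neither event involves. On $S$ this block is clear. By Lemmas \ref{lem:pairs} and \ref{lem:tail}, the term is $O(w_uw_{u'}\psi_k)$. For $k\le6$ the same bound follows from Lemma \ref{lem:pairs} alone.

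In \eqref{eq:diff} we have $u'\le kn$, and each $u'$ occurs at most twice. The weights $w_{u'}$ thus sum to at most $4\lambda k$, and
\begin{equation}\label{eq:local}
\Pr[T=u,\,F=t]=w_u\bigl(g_{k-1}+O(\lambda k\psi_k)\bigr).
\end{equation}
Now sum \eqref{eq:local} over all pairs with $t$ in round $k+1$. Each $u\le kn$ occurs exactly once, so
\[
g_k-g_{k+1}=(\lambda k+1/\mu)\bigl(g_{k-1}+O(\lambda k\psi_k)\bigr)=\lambda kg_{k-1}+O(\lambda\psi_k).
\]
In particular $g_{k-1}-g_k=O(\lambda k\psi_k)$. Substituting this back and using Lemma \ref{lem:tail}, we get
\[
g_{k+1}=(1-\lambda k)g_k+O(\lambda\psi_k)=e^{-\lambda(k+1/2)}g_k+O(\lambda\psi_k),
\]
which also holds for $k=0$. Iteration yields
\[
\bigl|g_k-e^{-\lambda k^2/2}\bigr|\le C\lambda\sum_{j=1}^ke^{-cj\sqrt\lambda}\,e^{-\lambda(k^2-j^2)/2}.
\]
Since $\lambda(k^2-j^2)/2\ge\lambda(k-j)^2/2\ge c(k-j)\sqrt\lambda-c^2/2$, the right-hand side is $O(\lambda k\psi_k)$. This proves the first claim. The second follows from \eqref{eq:local} and the bound on $g_{k-1}-g_k$.
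\end{proof}

\subsection{Proof of Theorem \ref{thm:periodic}}
From here on we work in the setting of Section \ref{sec:periodic}. Constants may depend on $n$, on $\varepsilon$, and on the bound for $r$ in (A), and $m$ is assumed to be large. Let $L_t$ be the number of fresh steps in $[1,t]$, and let $L=L_\infty$. There are $nq$ lines, so $L\le nq$. For $x\in(0,\infty]$ put
\[
t_x=\lfloor x\sqrt{pq}\rfloor,\qquad I(x)=\int_0^xe^{-y^2/2}\,dy .
\]
We deduce the theorem from three lemmas, which are proved in Section \ref{app:perlemmas}.

\begin{lemma}\label{lem:cover}
For every $t\in\mathbb N$, $\Pr[H\le t]=\E|\ell_1\cup\dots\cup\ell_t|/\mu\le\E L_t/q$.
\end{lemma}

\begin{lemma}\label{lem:upper}
Under (A) or (B), $\E L_{t_x}\le(I(x)+o(1))\sqrt{pq}$ for every fixed $x\in(0,\infty]$.
\end{lemma}

\begin{lemma}\label{lem:lower}
Under (B), $\Pr[H\le t_x]\ge(I(x)-o(1))\sqrt{p/q}$ for every fixed $x\in(0,\infty)$.
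\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:periodic}]
Letting $t\to\infty$ in Lemma \ref{lem:cover} gives $P(s)\le\E L/q$. As $I(\infty)=\sqrt{\pi/2}$, Lemma \ref{lem:upper} gives the upper bound on $P(s)$ under either condition. Under (B), the three lemmas give $\Pr[H\le t_x]\sim I(x)\sqrt{p/q}$ for each finite $x$. Taking $x$ arbitrarily large proves the matching lower bound on $P(s)$. Finally, $I(x)/I(\infty)=2\Phi(x)-1$.
\end{proof}

\subsection{Lemmas for periodic sequences}\label{app:perlemmas}
We first describe the repeated queries deterministically. Fix a \emph{horizon} $h\le F$. A step in $[1,h]$ is \emph{marked} if its line is queried at least twice in $[1,h]$. Join two marked steps if they query the same line or are at most $r$ apart. A \emph{cluster} is a connected component of this graph.

Split a cluster into groups at the gaps longer than $r$. A group with first step $a+1$ and last step $b$ defines a \emph{segment}, which has steps $a+1,\dots,b$ and profiles $\A^a,\dots,\A^b$. The steps in $(a-r,a]$ are fresh and lie in no segment, and the $n$ entries of $\A^a$ are draws made at these steps. The \emph{draws of the cluster} are these $n$ draws for each segment, together with the draws at fresh steps of its segments. The source of any step of a segment lies in a segment of the same cluster. Hence every action in a profile $\A^t$ of the cluster is a draw of the cluster made by time $t$.

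A draw of the cluster, or the step at which it is made, is a \emph{duplicate} if an earlier draw of the cluster gave the same action to the same player. The \emph{excess} $\xi$ of the cluster is its number of duplicates. Its \emph{size} is the number of fresh steps within distance $r$ of its marked steps. The size is an upper bound for the numbers of its draws, its lines and its segments.

\begin{lemma}\label{lem:cluster}
Consider a cluster with $k$ segments and excess $\xi$.
\begin{enumerate}
\item[(i)] We have $\xi\ge(k-1)(n-1)$. The inequality is strict if some segment queries a line twice. If some segment does so at two steps at least $r$ apart, then $\xi\ge k(n-1)$.
\item[(ii)] The size of the cluster is at most $CR^2\xi$.
\item[(iii)] If $k=2$ and $\xi=n-1$, then the stale steps of the cluster lie in the later segment, and they all have the same value of $t-f(t)$.
\end{enumerate}
\end{lemma}

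\begin{proof}
(i) Read the segments in any order, each from beginning to end. Issue a \emph{token}, labelled by a player and an action, for each entry of each initial profile. Also issue a token for the mover's action whenever a line is read for the first time. The number of tokens is $kn$ plus the number of lines. The labels that occur are exactly the player--action combinations appearing in the profiles. So the number of tokens that repeat an earlier label does not depend on the order of reading. In chronological order the tokens are the draws of the cluster, so this number is $\xi$.

Starting from any segment, we can order the others so that each shares a line with one read before it. Consider the first step of such a segment on a line of a previously read segment. The $n-1$ coordinates of this line are carried by tokens issued in the present segment, and they also appear in the previous one. Thus each segment after the first contributes at least $n-1$ repeated tokens.

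Suppose now that a segment has $\ell_u=\ell_t$ with $u<t$, and read it first. Let $J$ be the set of players who move in $(u,t]$. Then $|J|\ge2$ because $s$ is reduced, and $|J|=n$ if $t-u\ge r$. It suffices to show that this segment issues at least $|J|-1$ repeated tokens.

If it does not, there are two players $i,j\in J$ with no repeated token in this segment. Number its tokens in order of issue. Let $o_i(v)$ be the number of the unique token carrying $A_i^v$, and define $o_j(v)$ likewise. After any move of $i$ we have $o_i>o_j$. Indeed, the resulting profile is the one obtained when that line was first read, and at that moment the token of $i$ was new. Similarly, $o_j>o_i$ after any move of $j$. A move of $i$ leaves $o_j$ unchanged and vice versa. Therefore $\min(o_i,o_j)$ never decreases, and it increases strictly whenever the order of $o_i$ and $o_j$ is reversed. Both orders occur during $(u,t]$, so $\A^u\ne\A^t$. This contradicts $\ell_u=\ell_t$.

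(ii) Let $t$ be a stale step of the cluster, and put $v=f(t)$ and $v'=f(t-1)$. Both $\A^{v'}=\A^{t-1}$ and $\A^{v-1}$ are profiles of the cluster lying on $\ell_v$, so they agree outside coordinate $s(v)$. Since $s$ is reduced, neither $s(v')=s(t-1)$ nor $s(v-1)$ equals $s(v)$. Consequently:
\begin{equation}\label{eq:jump}
\begin{aligned}
&\text{if $v'>v-1$, then $v'$ is a duplicate;}\\
&\text{if $v'<v-1$, then $v-1$ is a duplicate or is stale.}
\end{aligned}
\end{equation}
A \emph{run} is a maximal interval of stale steps in $[1,h]$. If $t$ begins a run, then $v'=t-1>v-1$, so $t-1$ is a duplicate. Hence the cluster contains at most $\xi$ runs.

Call $t$ a \emph{continuation} if $v'=v-1$; in that case $t-1$ is stale. If $t$ is not a continuation, call $v$ a \emph{head}. In the first case of \eqref{eq:jump}, $\ell_v$ is one of the $n$ lines through $\A^{v'}$ for a duplicate $v'$. In the second, $v-1$ is a duplicate or ends a run. So there are at most $(n+2)\xi$ heads.

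There cannot be $R$ consecutive continuations ending at $t$. Otherwise $s(t-i)=s(v-i)$ for $0\le i<R$, so $t\equiv v\pmod p$, and $\ell_{t-1}=\ell_{v-1}$ would give $F<t\le h$. Hence the source of each stale step lies fewer than $R$ steps after a head, and there are at most $(n+2)R\xi$ such sources. A fresh step counted in the size is within distance $r$ of one of these sources or of an endpoint of a run. As $r\le R$, this proves (ii).

(iii) By (i), neither segment queries a line twice. So all stale steps lie in the later segment and have their sources in the earlier one. Let $t_0$ be the first stale step. The proof of (i), with chronological reading, finds $n-1$ duplicates among the draws of the later segment before $t_0$, and there are no others. Let $t>t_0$ be a stale step of the cluster. Then $t-1$ is not a duplicate, so it is stale. Thus $v$ and $v'$ both lie in the earlier segment, and neither $v'$ nor $v-1$ is stale or a duplicate. By \eqref{eq:jump}, $t$ is a continuation. Induction gives $t-f(t)=t_0-f(t_0)$.
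\end{proof}

Next we show that large clusters are unlikely. Set
\[
N=\lceil q(p/q)^{1/4}\rceil,\qquad \Lambda=\lceil R^2\log m\rceil,\qquad \rho=\Lambda^8/m,\qquad\theta=2N\rho^{n-1}.
\]
Under either condition, $N=o(q)$ and $N/\sqrt{pq}\ge(q/p)^{1/4}\to\infty$. Under (B) we have $\Lambda=m^{o(1)}$, $\rho=m^{-1+o(1)}$, and $\theta\le m^{-c}$ for some constant $c>0$.

Among $b\le\Lambda^4$ specified terms of an i.i.d.\ uniform sequence in $[m]$,
\begin{equation}\label{eq:repeat}
\Pr[\text{at least $j$ of the terms equal an earlier one of them}]\le\binom bj\Bigl(\frac bm\Bigr)^j\le\rho^j .
\end{equation}
We apply this both to $(X_t)$ and to the \emph{compressed sequence}, obtained by deleting the terms at stale steps and appending independent uniform terms after the last fresh step. The compressed sequence is also i.i.d., because $\F_{t-1}$ determines whether step $t$ is fresh.

\begin{lemma}\label{lem:small}
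Assume (B), and consider all clusters at all horizons $h\le F$ with $L_h\le N$. With probability $1-O(q^{-2})$, each has size at most $\Lambda$. With probability $1-o(1)$, in addition, no segment queries a line at two steps at least $r$ apart, and every segment has at most $r\Lambda$ steps.
\end{lemma}

\begin{proof}
Suppose that such a cluster has $k$ segments and size at most $4\Lambda$. Its draws are covered by $k\le4\Lambda$ intervals of $4\Lambda$ terms of the compressed sequence, each starting at an index in $(-r,N]$. By \eqref{eq:repeat}, the probability that a cluster of this kind has excess at least $j$ is at most
\begin{equation}\label{eq:union}
(2N)^k\rho^j .
\end{equation}

Advancing the horizon to $h$ marks at most two new steps, $h$ and $f(h)$, and merges at most three clusters. So the first cluster whose size exceeds $\Lambda$ has size at most $3\Lambda+4r+2\le4\Lambda$. By Lemma \ref{lem:cluster}, it has $\xi\ge(\log m)/C$ and $k\le1+\xi/(n-1)$. By \eqref{eq:union}, the probability that it exists is at most
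\[
\sum_{\xi\ge(\log m)/C}(\xi+1)\,2N\,\theta^{\xi/(n-1)}=O(q^{-2}).
\]

By Lemma \ref{lem:cluster}(i) and \eqref{eq:union}, the probability that a segment queries a line at two steps at least $r$ apart is at most $\sum_{k\ge1}\theta^k+O(q^{-2})=o(1)$. Outside the two exceptional events, each segment has at most $\Lambda$ lines and queries each of them at most $r$ times.
\end{proof}

Put $M=n^{r+1}$ when working under (A), and $M=\Lambda$ when working under (B). For a sufficiently large constant $C$, let
\[
\delta=CM^{n-2}\left(\frac Nq+\frac{\log m}m\right).
\]
Then $\delta\to0$ under (A), and $\delta\le m^{-c}$ under (B). The path is \emph{sparse at $t$} if every plane contains at most $\delta m$ distinct lines among $\ell_1,\dots,\ell_t$.

\begin{lemma}\label{lem:sparse}
Under (A) or (B), with probability $1-O(q^{-2})$ the path is sparse at every $t$ with $L_t\le N$.
\end{lemma}

\begin{proof}
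Let $h<F$ be the last fresh step with $L_h\le N$, and consider only steps in $[1,h]$. We may assume that, for each line $\ell$, at most $M$ fresh steps occur within $r$ steps after a query of $\ell$. Under (A) this always holds: in a given game, the line at such a step is determined by $\ell$ and a word of at most $r$ players. Under (B) it is trivial if $\ell$ is queried once, and otherwise it follows from the first part of Lemma \ref{lem:small}.

For a face $V$, let $\nu(V)$ be the number of queried lines contained in $V$. If the action of $j$ is fixed in $V$, let $V^j$ be the face obtained by freeing it. Let $z(V,j)$ count the queried lines in direction $j$ whose winner is in $V$. These lines lie in $V^j$, and each newly queried line of $V^j$ in direction $j$ has its winner in $V$ with conditional probability $1/m$. If $b_t$ and $z_t$ count these trials and successes by time $t$, then $\exp(z_t-2b_t/m)$ is a supermartingale, since $1+(e-1)/m\le e^{2/m}$. There are $O(m^n)$ choices of $(V,j)$. The maximal inequality therefore shows that, with probability $1-O(m^{-3n})$,
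\[
z(V,j)\le2\nu(V^j)/m+4n\log m\qquad\text{for all }(V,j).
\]

Let $V\ne\mathcal M$, and let $t>r$ be a fresh step with $\ell_t\subseteq V$. The last turn before $t$ of a player fixed in $V$ occurred fewer than $r$ steps earlier. It ended in $V$, so its line is counted by some $z(V,j)$. Hence $\nu(V)\le r+M\sum_jz(V,j)$.

Writing $\nu_d$ for the maximum of $\nu$ over faces of dimension $d$, we obtain $\nu_d\le C'M(\nu_{d+1}/m+\log m)$ for $2\le d<n$. Since $\nu_n\le N$, it follows that $\nu_2\le\delta m$.
\end{proof}

Under either condition, $r\delta\to0$ and $r^2/m\to0$. We can thus choose an integer $W$ with $W/r\to\infty$, $W\delta\to0$ and $W^2/m\to0$. Define $\eta=o(1)$ by
\[
1-\eta=(1-3r/W)(1-W\delta-W^2/m).
\]

\begin{lemma}\label{lem:hazard}
On the event that the path is sparse at $t$ and step $t+1$ is fresh,
\[
\Pr[F\le t+W\mid\F_t]\ge(1-\eta)\frac Wq\Bigl\lfloor\frac tp\Bigr\rfloor .
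\]
\end{lemma}

\begin{proof}
Condition on $\F_t$. Consider the walk from $\A^t$ in which the mover plays $X_v$ at every step $v>t$, and let $\ell'_v$ be its line at step $v$. Then $\ell'_v=\ell_v$ up to and including the first stale step after $t$.

Fix $\tau\in(t+3r,t+W]$ and $u\in[1,t]$ with $u\equiv\tau\pmod p$. The coordinates of $\ell'_\tau$ are the draws at the last turns before $\tau$ of the players other than $s(\tau)$. These turns lie in $(\tau-r,\tau)$, so $\ell'_\tau=\ell_u$ with probability $1/q$. Condition on this event too. Call these $n-1$ draws \emph{pinned}, and call the other draws after $t$ \emph{free}. The free draws remain independent and uniform.

Let $t+1<v<\tau$. We claim that some coordinate of $\ell'_v$ is a free draw. One coordinate is $X_{v-1}$, so suppose that it is pinned. Then $v>t+2r$, and all coordinates of $\ell'_v$ are drawn after $t$. If they were all pinned, then $s(v)=s(\tau)$ and no other player would move between $v$ and $\tau$. This is impossible for a reduced sequence, which proves the claim. Given all draws except that free one, $\ell'_v$ is uniform among $m$ parallel lines of a plane. So it belongs to $\{\ell_1,\dots,\ell_t\}$ with probability at most $\delta$.

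Next let $t<v'<v<\tau$ with $s(v')=s(v)$. Then $\ell'_{v'}=\ell'_v$ has probability at most $1/m$, as the following three cases show.
\begin{itemize}
\item If $X_{v-1}$ is free, it must match a coordinate of $\ell'_{v'}$, of which it is independent.
\item If $v-v'\ge r$, the free coordinate of $\ell'_v$ is drawn after $v'$, and the same argument applies.
\item Otherwise $X_{v-1}$ is pinned and $v'>t+r$. The coordinate of $\ell'_{v'}$ belonging to player $s(v-1)$ is then drawn after $t$. It is free, because that player moves again at $v-1$, and it must equal $X_{v-1}$.
\end{itemize}

With conditional probability at least $1-W\delta-W^2/m$, none of these coincidences occurs. In that case steps $t+1,\dots,\tau-1$ are all fresh and $\ell_\tau=\ell_u$. As step $t+1$ is fresh, we have $F>t$, so $F=\tau$ and $T=u$. These events are disjoint, and there are at least $(W-3r)\lfloor t/p\rfloor$ choices of $(\tau,u)$.
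\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
Fix a profile $\mathbf x$. The event $\{\mathbf x\in\ell_1\cup\dots\cup\ell_t\}$ is determined by $\A^0$ and the winners of the lines that do not contain $\mathbf x$. It is therefore independent of the event that $\mathbf x$ is a PNE, which has probability $1/\mu$. The dynamic converges to $\mathbf x$ by time $t$ exactly when both events occur. Summing over $\mathbf x$ proves the identity. The inequality holds because each line has $m=\mu/q$ profiles.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Let $\tau_0=0$, and let $\tau_{i+1}$ be the least $t\ge\tau_i+W$ such that step $t+1$ is fresh, or $\infty$ if there is none. These are stopping times. If $\tau_i<\infty$, then $L_{\tau_i}\le iW\le\tau_i$. Moreover, $L>iW$ implies $\tau_i<\infty$, and $\tau_{i+1}<\infty$ implies $F>\tau_i+W$.

Let $\alpha_i$ be the probability that $\tau_i<\infty$ and the path is sparse at $\tau_i$. By Lemma \ref{lem:hazard},
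\[
\alpha_{i+1}\le\alpha_i\exp\Bigl\{-(1-\eta)\frac Wq\Bigl\lfloor\frac{iW}p\Bigr\rfloor\Bigr\}.
\]
Comparison with an integral gives $W\sum_{j<i}\lfloor jW/p\rfloor\ge(iW-W-p)_+^2/(2p)$. For $0\le y\le N$, take $i=\lfloor y/W\rfloor$ and apply Lemma \ref{lem:sparse} to obtain
\begin{equation}\label{eq:Ltail}
\Pr[L>y]\le\exp\Bigl\{-(1-\eta)\frac{(y-2W-p)_+^2}{2pq}\Bigr\}+O(q^{-2}).
\end{equation}
Now $\E L_{t_x}\le\int_0^{t_x}\Pr[L>y]\,dy$. Since $2W+p=o(\sqrt{pq})$, the range $y\le N$ contributes at most $(I(x)+o(1))\sqrt{pq}$. Since $L\le nq$, the remaining range contributes at most
\[
nq\Pr[L>N]\le nq\exp\bigl\{-c\sqrt{q/p}\bigr\}+O(1/q)=o(\sqrt{pq}),
\]
again by \eqref{eq:Ltail}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
For large $m$ we have $t_x\le N$. We first show that
\begin{equation}\label{eq:clean}
\Pr[F\le t_x\text{ and some step in }(F-r,F)\text{ is stale}]=o(1).
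\end{equation}
Assume both conclusions of Lemma \ref{lem:small}, and suppose that $F\le t_x$. At horizon $F$, the steps $T$ and $F$ belong to one cluster, with $k$ segments and excess $\xi$. They lie in different segments, because $F-T\ge p\ge r$.

Choose one step from each segment, including $T$ and $F$. The draws of the cluster occur within distance $2r\Lambda$ of the chosen steps, and hence in a set of at most $\Lambda^4$ times. As $F-T$ is a positive multiple of $p$, there are at most $t_x^k/p\le x^2qN^{k-2}$ possibilities for the chosen steps. We apply \eqref{eq:repeat} to $(X_t)$, together with Lemma \ref{lem:cluster}(i). The probability that $k\ge3$ is at most
\[
\sum_{k\ge3}x^2qN^{k-2}\rho^{(k-1)(n-1)}\le x^2q\rho^{n-1}\sum_{k\ge3}\theta^{k-2}=o(1).
\]
The probability that $k=2$ and $\xi\ge n$ is at most $x^2q\rho^n=o(1)$.

In the remaining case Lemma \ref{lem:cluster}(iii) applies. Step $T$ is then fresh, so $f(F)=T$, and every stale step $t$ of the cluster has $t-f(t)=F-T\equiv0\pmod p$. By the definition of $F$, the only such step is $F$ itself. Any stale step in $(F-r,F)$ would belong to the cluster, so \eqref{eq:clean} follows.

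Next we bound $G(t):=\Pr[F>t]$ from below. Let $d_t$ be the probability that $F=t$ and some step in $(t-r,t)$ is stale. If instead $F=t$ and all these steps are fresh, then the coordinates of $\ell_t$ are $n-1$ draws at fixed times in $(t-r,t)$. They must match one of at most $t/p$ lines $\ell_u$ with $u\le t-p\le t-r$, and these lines are $\F_{t-r}$-measurable. Hence
\[
G(t-1)-G(t)\le\frac t{pq}\,G(t-r)+d_t .
\]
For $t\le t_x$ this gives
\[
G(t)\ge\Bigl(1-\frac t{pq}\Bigr)G(t-1)-\frac{t_x}{pq}\bigl(G(t-r)-G(t-1)\bigr)-d_t .
\]
By \eqref{eq:clean}, the subtracted terms sum over $t\le t_x$ to at most $rt_x/(pq)+o(1)=o(1)$. Therefore $G(t)\ge e^{-t^2/(2pq)}-o(1)$ uniformly in $t\le t_x$, and
\begin{equation}\label{eq:Flower}
\E\min(F,t_x)\ge(I(x)-o(1))\sqrt{pq}.
\end{equation}

Finally, call step $t\ge1$ \emph{good} if it is fresh and the path is sparse at $t-1$. This event belongs to $\F_{t-1}$. At a good step, $\A^t$ is conditionally uniform on $\ell_t$. For each $j\ne s(t)$, the line through $\A^t$ in direction $j$ is then uniform among $m$ parallel lines of a plane. So it has already been queried with conditional probability at most $\delta$. We use this twice.

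First, a good step is followed by a stale step with probability at most $\delta$. By Lemma \ref{lem:sparse}, the expected number of runs at horizon $\min(F,t_x)$ is at most $(\delta+O(q^{-2}))t_x$. By Lemma \ref{lem:small}, with probability $1-o(1)$ each run has at most $r\Lambda$ steps. Since $\delta r\Lambda\to0$, the expected number of stale steps up to this horizon is $o(t_x)$. It follows from \eqref{eq:Flower} and Lemma \ref{lem:sparse} that the expected number of good steps in $[1,t_x]$ is at least $(I(x)-o(1))\sqrt{pq}$.

Second, at a good step $t$, with probability at least $1-n\delta$ none of the other $n-1$ lines through $\A^t$ has been queried. Given this and $\F_t$, the profile $\A^t$ wins all of them with probability $1/q$. In that case $H=t$, since no line through $\A^t$ was queried before $t$. Thus $\Pr[H=t]\ge(1-n\delta)\Pr[t\text{ is good}]/q$. Summing over $t\le t_x$ completes the proof.
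\end{proof}

\subsection{Proof of Corollary \ref{cor:random}}
Consider a word of length $p_0$ in which player $i$ occurs $N_i$ times. Its probability, divided by its probability under i.i.d.\ uniform letters, is
\[
\frac{n^n\prod_iN_i}{p_0(p_0-1)\cdots(p_0-n+1)}\le1+o(1),
\]
by the inequality of arithmetic and geometric means. We may therefore assume that the letters are i.i.d. By the law of large numbers, the reduced cyclic word then has length $p'=(1-1/n+o(1))p_0$ with high probability.

Given $p'$, the reduced word is uniform among cyclic words in which adjacent letters differ. This law is invariant under rotation. It is obtained by choosing each letter uniformly among those different from its predecessor, and then conditioning on the last letter being different from the first. That event has probability at least $(n-2)/(n-1)\ge1/2$.

For $l\le p'/2$, a given block of length $l$ therefore omits some player with probability at most $2n(1-\frac1{n-1})^{l-1}$. Two blocks of length $l$ at distinct cyclic positions coincide with probability at most $2(n-1)^{-l}$. To see this, rotate them to start at $1$ and $1+d$ with $d\le p'/2$; each letter of the second block must then equal an earlier letter.

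Take $l=\lceil C\log p'\rceil$ with $C$ large. A union bound shows that, with high probability, the least period is $p'$ and $R\le l=O(\log m)$. So (B) holds, and the corollary follows from Theorem \ref{thm:periodic}. \qed

\end{document}
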